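\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{pf}{\noindent{\em Proof:} }{\hfill$\Box$\vspace{2ex}}

\begin{document}

\title{Random phaseless sampling for causal signals in shift-invariant spaces: a short proof from a collinearity perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Sun proved that if a complex-valued generator satisfies the generalized Haar condition (GHC), then three random phaseless samples per unit interval determine a nonseparable causal signal in its shift-invariant space, with probability $1$ and up to a unimodular scalar. We give a short, self-contained proof under the same hypotheses. On each unit interval, divide the three values of the signal by those of the generator. A second signal with the same samples would force the three quotients on some interval onto a perpendicular bisector, and the GHC gives this event probability $0$. The same argument yields local reconstruction, the real-valued theorem with two samples per interval, and a recovery scheme in which each step is linear.
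\end{abstract}

\begin{IEEEkeywords}
Random phaseless sampling, shift-invariant space, generalized Haar condition, collinearity, trilateration.
\end{IEEEkeywords}

\section{Introduction}\label{intro}
Phase retrieval (PR) asks whether the moduli of linear measurements determine a signal $f$ up to a unimodular scalar. When the data are
\begin{align}\notag |f(x)|,\quad x\in\Omega,\end{align}
one speaks of \emph{phaseless sampling} (PLS). This paper is about PLS in the shift-invariant space (SIS)
\begin{align}\notag V(\phi):=\Big\{\sum_{k\in\mathbb{Z}}c_k\phi(\cdot-k):\{c_k\}\in\ell^2\Big\}.\end{align}
Throughout, a generator is a measurable function that vanishes outside $(0,s)$, where $s\geq2$ is an integer. The signals with $c_0\neq0$ and $c_k=0$ for $k<0$ are called \emph{causal}, and they form the set $V_{\rm ca}(\phi)$. A nonzero signal is \emph{separable} if it equals $f_1+f_2$ for nonzero $f_1,f_2\in V(\phi)$ with $f_1f_2\equiv0$.

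\subsection{Related work}
Chen, Cheng, Sun and Wang \cite{CCSW} showed that a continuous real-valued signal in an SIS is determined by its modulus exactly when it is nonseparable. Under a full spark condition they also described nonseparability by the gaps in $\{c_k\}$, and recovered the coefficients successively from deterministic samples. For later work on real-valued generators see \cite{CJS,Gro,CW,CWX}. With such generators, complex-valued signals can be recovered at best up to conjugation.

Li and Sun \cite{LS} treated complex-valued generators and random samples. They introduced the generalized Haar condition (GHC) and proved that, under it, sampling density $3$ suffices for nonseparable causal signals \cite[Theorem 2.5]{LS}. In the real-valued case density $2$ suffices \cite[Theorem 3.1]{LS}. These are the theorems proved again here. We know of no earlier proofs other than those in \cite{LS}.

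Our geometric tool is classical trilateration: a point of the plane is determined by its distances to three noncollinear points. It has been used in affine PR by Gao, Sun, Wang and Xu \cite[Section 3]{GSWX}, in recursive recovery from FROG measurements by Bendory, Edidin and Eldar \cite[Lemma 3.2]{BEE} and by Li, Ma and Han \cite{LMH}, and in measurement design by Ni, Yue, Cheung and So \cite{NYCS}. Noncollinear triples, including random ones, also appear in the work of Grohs, Liehr and Rathmair \cite{GLR} on Fock space.

\subsection{Motivation}
The proof in \cite{LS} takes the phase of a sample as its unknown. On each interval this phase solves two quadratic equations whose coefficients are auxiliary bivariate functions. One must then follow the global phase through these equations \cite[Lemma 2.3, Theorem 2.4]{LS}, and show that they almost surely have just one common root \cite[Lemmas 2.10--2.12]{LS}.

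All of this can be avoided by dividing the signal by the generator. After that division, the GHC says directly that a random value of the quotient misses any given straight line.

\subsection{Contributions}
(i) We prove \cite[Theorem 2.5]{LS} from the definitions, with one lemma of a few lines. The only analytic tool is Fubini's theorem. No phase is decoded and no quadratic equation is solved. From \cite{CCSW,LS} we retain the left-to-right treatment of the coefficients and the observation that a long gap separates a signal.

(ii) The same proof gives the local and real-valued results \cite[Propositions 2.6 and 3.2, Theorem 3.1]{LS}, and it recovers each coefficient from at most two real linear equations.

(iii) As in the proof in \cite{LS}, the signal is fixed before the points are drawn. We show separately that the complex-valued theorem is false in the opposite order whenever $s\geq4$.

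\subsection{Organization}
Section \ref{complex} treats complex-valued generators; the proof of the main theorem consists of sections \ref{prelim}, \ref{lemmasec} and \ref{proofsec}. Section \ref{real} treats the real-valued case, and section \ref{conclusion} concludes. The Appendix proves (iii) and is not needed for any other result.

\section{Random PLS in complex-generated SISs}\label{complex}
Let $t_0$ and $t_{n,j}$ ($n\geq1$, $j=1,2,3$) be independent random variables with the uniform distribution $\textbf{U}(0,1)$. A \emph{line} is a set
\begin{align}\label{line}\ell=\{z\in\mathbb{C}:\Re(\lambda z)=b\},\quad 0\neq\lambda\in\mathbb{C},\ b\in\mathbb{R}.\end{align}
Points are \emph{collinear} if some line contains them all.

\subsection{Preliminary on GHC-generators}\label{prelim}
The system $\Xi_\phi$ below is that of \cite[(1.7)]{LS}, written in complex notation.

\begin{definition}[\cite{LS}]\label{ghc}
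A generator $\phi$ is a \emph{complex-valued GHC-generator} if every real linear combination of
\begin{align}\notag
\Xi_\phi:=\{|\phi|^2\}\cup\big\{\Re\big(\bar\phi\,\phi(\cdot+k)\big),\Im\big(\bar\phi\,\phi(\cdot+k)\big)\big\}_{k=1}^{s-1},
\end{align}
with coefficients not all zero, is nonzero almost everywhere (a.e.) on $(0,1)$.
\end{definition}

In particular $\phi\neq0$ a.e. on $(0,1)$. So for $f=\sum_kc_k\phi(\cdot-k)$ and a.e. $t\in(0,1)$ we may write
\begin{align}\label{quot}
\frac{f(n+t)}{\phi(t)}=c_n+\sum_{k=1}^{s-1}c_{n-k}\frac{\phi(t+k)}{\phi(t)}.
\end{align}

\subsection{Random phaseless sampling with density $3$}
Here is the main theorem, followed by its local version.

\begin{theorem}[{\cite[Theorem 2.5]{LS}}]\label{main}
Let $\phi$ be a complex-valued GHC-generator, and let $f\in V_{\rm ca}(\phi)$ be nonseparable. With probability $1$, every $g\in V_{\rm ca}(\phi)$ such that
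\begin{align}\label{same}
|g(t_0)|=|f(t_0)|,\quad |g(n+t_{n,j})|=|f(n+t_{n,j})|
\end{align}
for all $n\geq1$ and $j=1,2,3$ is a unimodular multiple of $f$.
\end{theorem}

\begin{proposition}[{\cite[Proposition 2.6]{LS}}]\label{local}
Let $\phi$ and $f$ be as above, and let $L>1$ be an integer. With probability $1$, every $g\in V_{\rm ca}(\phi)$ satisfying \eqref{same} for $1\leq n\leq L-1$ and $j=1,2,3$ agrees on $[0,L]$ with a unimodular multiple of $f$.
\end{proposition}

Both are proved in section \ref{proofsec}. Note that $g$ may be separable and may depend on the sampling points.

\subsection{A lemma for proving Theorem \ref{main}}\label{lemmasec}

\begin{lemma}\label{three}
Let $\phi$ be a complex-valued GHC-generator and
\begin{align}\notag w(t):=a_0+\sum_{k=1}^{s-1}a_k\frac{\phi(t+k)}{\phi(t)},\end{align}
where $a_k\in\mathbb{C}$ and $(a_1,\ldots,a_{s-1})\neq0$. Let $\tau_1,\tau_2,\tau_3\sim\textbf{U}(0,1)$ be independent. Then $w(\tau_j)$ lies on any given line with probability $0$, and $w(\tau_1),w(\tau_2),w(\tau_3)$ are noncollinear with probability $1$.
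\end{lemma}
\begin{pf}
Multiplied by $|\phi(t)|^2$, the equation $\Re(\lambda w(t))=b$ of the line \eqref{line} becomes
\begin{align}\notag
\big(\Re(\lambda a_0)-b\big)|\phi(t)|^2+\sum_{k=1}^{s-1}\Re\big(\lambda a_k\bar\phi(t)\phi(t+k)\big)=0.
\end{align}
Since $\lambda a_k\neq0$ for some $k\geq1$, the left side is a nontrivial real combination of $\Xi_\phi$. The GHC gives the first claim. By Fubini's theorem it follows that, with probability $1$, $w(\tau_2)\neq w(\tau_1)$ and $w(\tau_3)$ is off the line through these two points.
\end{pf}

\subsection{Proof of Theorem \ref{main} and Proposition \ref{local}}\label{proofsec}
Write $f=\sum_kc_k\phi(\cdot-k)$. With probability $1$, $\phi$ is nonzero at $t_0$ and at every $t_{n,j}$. Put
\begin{align}\notag z_{n,j}:=f(n+t_{n,j})/\phi(t_{n,j}).\end{align}
We claim that for each $n\geq1$, with probability $1$,
\begin{align}\label{good}
z_{n,1},z_{n,2},z_{n,3}\ \hbox{are noncollinear or all zero}.
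\end{align}
If one of $c_{n-1},\ldots,c_{n-s+1}$ is nonzero, apply Lemma \ref{three} to \eqref{quot}. Otherwise $f=f_1+f_2$, where $f_1:=\sum_{k\leq n-s}c_k\phi(\cdot-k)$ vanishes on $[n,\infty)$ and $f_2:=\sum_{k\geq n}c_k\phi(\cdot-k)$ vanishes on $(-\infty,n]$. On $(0,1)$ we have $f_1=c_0\phi\not\equiv0$. Nonseparability gives $f_2\equiv0$, so all three $z_{n,j}$ are zero. This proves the claim.

Thus, with probability $1$, \eqref{good} holds for all $n\geq1$ at once. Fix such sampling points, and let $g=\sum_kd_k\phi(\cdot-k)\in V_{\rm ca}(\phi)$ satisfy \eqref{same}. The sample at $t_0$ gives $|d_0|=|c_0|$. After multiplying $g$ by a unimodular scalar, we have $d_0=c_0$.

Suppose that $g\neq f$, and let $n\geq1$ be the first index with $\delta:=c_n-d_n\neq0$. Then $g(n+t)=f(n+t)-\delta\phi(t)$ for $t\in(0,1)$, so \eqref{same} reads
\begin{align}\label{bisector}
|z_{n,j}-\delta|=|z_{n,j}|,\quad j=1,2,3.
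\end{align}
The three points lie on the perpendicular bisector of $0$ and $\delta$. They are therefore collinear and nonzero, contrary to \eqref{good}. This proves Theorem \ref{main}.

If \eqref{same} is known only for $n\leq L-1$, the same contradiction shows that $d_n=c_n$ for $n\leq L-1$. Hence $g=f$ on $[0,L]$, which proves Proposition \ref{local}.\hfill$\Box$

\subsection{Coefficient recovery without phase decoding}\label{recovery}
Assume that \eqref{good} holds for all $n$, and choose the global phase of $f$ so that $c_0>0$.

\textbf{Input}: the samples of $|f|$ in \eqref{same}.

\textbf{Output}: $c_0=|f(t_0)|/|\phi(t_0)|$, and $c_1,c_2,\ldots$, obtained in turn as follows.

\textbf{step 1}: For $j=1,2,3$ compute
\begin{align}\notag
p_j:=-\sum_{k=1}^{s-1}c_{n-k}\frac{\phi(t_{n,j}+k)}{\phi(t_{n,j})},\quad r_j:=\frac{|f(n+t_{n,j})|}{|\phi(t_{n,j})|}.
\end{align}

\textbf{step 2}: If $r_1=0$, set $c_n=p_1$. Otherwise solve for $c_n$ the two real linear equations ($j=2,3$)
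\begin{align}\label{linear}
2\Re\big(c_n(\bar p_j-\bar p_1)\big)=|p_j|^2-|p_1|^2+r_1^2-r_j^2.
\end{align}

To justify step 2, note that $z_{n,j}=c_n-p_j$ by \eqref{quot}. So $|c_n-p_j|^2=r_j^2$, and subtraction gives \eqref{linear}. If $r_1\neq0$, the $p_j$ are noncollinear by \eqref{good}, and the system is nonsingular.

\subsection{Comparison and scope}
\begin{remark}
Let $w_n$ denote the quotient \eqref{quot}. The auxiliary function $A_{n,f}(x,y)+B_{n,f}(x,y)\textbf{i}$ of \cite[(2.15)]{LS} factors as
\begin{align}\notag
\frac{|f(n+x)|\,|\phi(y)|^2}{\phi(x)}\ \overline{\big(w_n(y)-w_n(x)\big)}.
\end{align}
So the nondegeneracy reached through \cite[Lemmas 2.10--2.12]{LS} is noncollinearity in another form. Lemma \ref{three} obtains it directly, and \eqref{bisector} takes the place of \cite[Lemma 2.3, Theorem 2.4]{LS}.
\end{remark}

In Theorem \ref{main}, as in the proof in \cite{LS}, the exceptional event depends on $f$. The next proposition shows that this cannot be avoided. It applies to the chirp generators of \cite{LS}, for which $s=4$.

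\begin{proposition}\label{order}
Let $\phi$ be a complex-valued GHC-generator with $s\geq4$. For almost every choice of the sampling points there are $f,g\in V_{\rm ca}(\phi)$ satisfying \eqref{same} for all $n$ and $j$, such that $f$ is nonseparable and $g$ is not a unimodular multiple of $f$.
\end{proposition}
\begin{pf}
See section \ref{orderproof}.
\end{pf}

\section{Random PLS of real-valued signals in real-generated SISs}\label{real}
In this section all coefficients are real. Following \cite{LS}, a real-valued generator $\varphi$ is a \emph{real-valued GHC-generator} if every nontrivial real combination of $\varphi,\varphi(\cdot+1),\ldots,\varphi(\cdot+s-1)$ is nonzero a.e. on $(0,1)$. On the real axis a bisector is a single point, so two samples per interval are enough.

\begin{theorem}[{\cite[Theorem 3.1, Proposition 3.2]{LS}}]\label{mainreal}
Let $\varphi$ be a real-valued GHC-generator, and let $f\in V_{\rm ca}(\varphi)$ be nonseparable. With probability $1$, every $g\in V_{\rm ca}(\varphi)$ satisfying \eqref{same} for $n\geq1$ and $j=1,2$ equals $f$ or $-f$. If this is assumed only for $n\leq L-1$, the conclusion holds on $[0,L]$.
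\end{theorem}
\begin{pf}
Use the notation of section \ref{proofsec} with $\varphi$ in place of $\phi$. Suppose that one of $c_{n-1},\ldots,c_{n-s+1}$ is nonzero. For each $b\in\mathbb{R}$ the GHC gives $f(n+t)-b\varphi(t)\neq0$ for a.e. $t\in(0,1)$, so $z_{n,1}\neq z_{n,2}$ with probability $1$ by Fubini's theorem. Otherwise nonseparability gives $z_{n,1}=z_{n,2}=0$ as before. Hence, with probability $1$, for every $n\geq1$ the two numbers are distinct or both zero.

Choose the sign of $g$ so that $d_0=c_0$. At a first sampled index $n$ with $\delta=c_n-d_n\neq0$, equation \eqref{bisector} for $j=1,2$ would give $z_{n,1}=z_{n,2}=\delta/2\neq0$, a contradiction.
\end{pf}

The scheme of section \ref{recovery} applies here too, with the single equation $j=2$ in \eqref{linear}.

\section{Conclusion}\label{conclusion}
The sampling theorems of Li and Sun follow from two facts about the quotients $f(n+t)/\phi(t)$. A competing signal puts their sampled values on a bisector, by \eqref{bisector}. The GHC and nonseparability prevent this with probability $1$, by \eqref{good}. The densities $3$ and $2$ are the numbers of points needed to span $\mathbb{C}$ and $\mathbb{R}$ as real affine spaces (Theorems \ref{main} and \ref{mainreal}).

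\section{Appendix}
\subsection{Proof of Proposition \ref{order}}\label{orderproof}
By Lemma \ref{three}, with probability $1$ the three points $\phi(t_{n,j}+k)/\phi(t_{n,j})$, $j=1,2,3$, are defined and noncollinear for all $n\geq1$ and $1\leq k\leq s-1$. Fix such sampling points. Put
\begin{align}\notag
\psi:=\phi(\cdot-s),\quad u:=\sum_{k=1}^{2s-1}u_k\phi(\cdot-k),
\end{align}
with $u_s$ real and the other $u_k$ complex. The conditions
\begin{align}\label{kernel}
\Re(\bar u\psi)(n+t_{n,j})=0,\quad s\leq n\leq2s-1,\ j=1,2,3,
\end{align}
are $3s$ homogeneous real linear equations in $4s-3>3s$ real unknowns. Choose a nonzero solution, scaled so that $|u_s|<1$.

One of $u_1,\ldots,u_{s-1}$ is nonzero. Otherwise the first nonzero coefficient has an index $n=s+k$ with $0\leq k\leq s-1$, and \eqref{kernel} gives
\begin{align}\notag
\Re\big(\bar u_n\,\phi(t_{n,j}+k)/\phi(t_{n,j})\big)=0,\quad j=1,2,3.
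\end{align}
For $k=0$ this says that $u_n=0$, and for $k\geq1$ it makes the three points collinear. Both are impossible.

Define $f:=\phi+u+\psi$ and $g:=\phi+u-\psi$, which are causal. Since $\bar\phi\psi\equiv0$, we have $|f|^2-|g|^2=4\Re(\bar u\psi)$. This vanishes at every sampling point, by \eqref{kernel} and because $\psi=0$ outside $(s,2s)$. Moreover $f=g=\phi$ on $(0,1)$ while $f\neq g$, so $g$ is not a unimodular multiple of $f$.

It remains to show that $f$ is nonseparable. Let $K\subseteq[0,2s-1]$ be the index set of its nonzero coefficients. It contains $0$, $s$ and an index between them, so consecutive elements of $K$ differ by less than $s$. Suppose that $f=f_1+f_2$ is a separation, and let $K_1,K_2\neq\emptyset$ be the corresponding index sets.

By the first claim of Lemma \ref{three}, and since $\phi\neq0$ a.e. on $(0,1)$, every nontrivial complex combination of $\phi,\ldots,\phi(\cdot+s-1)$ is nonzero a.e. on $(0,1)$. Hence the coefficients of a signal are unique, and $f_1f_2\equiv0$ implies that no block of $s$ consecutive integers meets both $K_1$ and $K_2$. So $K=K_1\cup K_2$ with $K_1$ and $K_2$ at distance at least $s$, a contradiction.\hfill$\Box$

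\end{document}
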